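# LoRA Provides Differential Privacy up to a Rotation

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

When the Gaussian factor $A$ of LoRA is frozen, training sees the data through a random sketch. This randomness has been claimed to make the merged update $BA$ differentially private, and it is now known that it does not. We identify a part of the update that it does protect. Train on a smooth convex loss with weight decay, and delete the singular values of the update below a public threshold. We prove that what remains is differentially private *up to a rotation of the output space*. In particular, its singular values and right singular subspaces are private. No noise is added, one sketch is reused throughout training, and the data need not satisfy any eigenvalue or gap condition. The result is sharp in two ways. Privacy fails if one also releases any analytic statistic that is not rotation invariant, and in wide layers our threshold is optimal up to logarithmic factors. Finally, a small random rotation makes the whole truncated update private.

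## 2 Introduction

LoRA (E. Hu et al., 2022) fine-tunes a pretrained weight matrix by adding an update $\Delta=BA$, where $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times m}$. A common variant draws $A$ from a Gaussian distribution and trains only $B$ (Sun et al., 2024). A gradient $G$ then moves the weights in the random direction $-GA^\top A$ (Hao et al., 2024).

Malekmohammadi and Farnadi (2024) argued that this randomness gives differential privacy (DP) by design. Their proof applies a privacy bound for the sketch $GA^\top$ to the accumulated gradient, and treats the last multiplication by $A$ as post-processing. However, the accumulated gradient depends on $A$, and post-processing may not reuse secret randomness. Indeed, Y. Hu et al. (2026) showed that one noise-free step can separate neighboring datasets perfectly. They also showed that one step on a normalized gradient with a *single row* is private under an alignment condition. The contrast between one row and many suggests a question:

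> *Which part of a trained adapter does the random sketch protect?*

Our answer is the rotation class of the adapter, once its small singular values are removed. With weight decay, a frozen $A$ acts as a random linear penalty on the Gram matrix $\Delta^\top\Delta$. This penalty does not change under $\Delta\mapsto O\Delta$ for a rotation $O$, so it cannot randomize the orientation. We show that it can compensate for every other effect of a record on the large singular components. Our contributions are the following.

- The orientation of a trained adapter is determined by its Gram matrix and the data (Lemma 6.1). No analytic statistic that depends on the orientation can be released privately along with the Gram matrix (Theorem 6.2).
- The rotation class of the truncated adapter is DP on all datasets, jointly over all layers (Theorem 7.1). This holds for the minimizer and for every sufficiently late gradient descent iterate (Corollary 7.2).
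- For $N$ records and weight decay $\lambda$, the smallest private threshold in wide layers is $\tilde\Theta\big(\sqrt{m(1+1/\lambda)}/(\lambda N\epsilon)\big)$, measured on the scale of $B$ (Theorem 7.3).
- A random rotation extends the guarantee to the whole truncated adapter without changing its spectrum (Theorem 8.1).

## 3 Related Work

Gaussian sketches of a fixed, well-conditioned matrix are private (Blocki et al., 2012; Lev et al., 2025). Malekmohammadi and Farnadi (2024) brought this idea to LoRA under a lower bound on the eigenvalues of $GG^\top$. The closest work to ours is that of Y. Hu et al. (2026). Their noise-free guarantee covers one step with one row. For matrices they identify a symmetry constraint that breaks privacy, and they restore privacy with additive noise. We give a noise-free guarantee for matrices of any height, after training with a reused sketch. Theorem 6.2 refines their negative result.

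Objective perturbation adds a random linear term to a convex loss (Chaudhuri et al., 2011; Kifer et al., 2012). Cortild and Cartis (2026) add a Wishart quadratic form on the whole parameter vector, together with a Gaussian linear term. LoRA has no linear term, and all rows share the same quadratic form. This sharing is what leaves a rotation exposed. Inexact solutions are usually handled with extra output noise (Iyengar et al., 2019), which we do not use.

Redberg et al. (2023) and Agarwal et al. (2023) observed that, outside generalized linear models, dependence between the perturbation and the minimizer puts a dimension factor into the usual analysis. We avoid such a factor by using higher smoothness and extrapolating the path between neighboring datasets. Comparing densities through a flow goes back to Moser (1965). Deriving exponential moments from a change of variables is standard in Gaussian analysis (Üstünel and Zakai, 2000). The rotation in Section 8 is a matrix version of the von Mises–Fisher mechanism of Weggenmann and Kerschbaum (2021).

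## 4 Preliminaries

**Basic Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and operator norms. For linear and multilinear maps on matrix spaces, $\|\cdot\|$ is induced by the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

There are $L$ adapters $\Delta_\ell=B_\ell A_\ell\in\mathbb R^{n\times m}$, with $r\le m$. All entries of the $A_\ell$ are independent $\mathcal N(0,1/r)$. A symbol without a layer index denotes the block-diagonal matrix of all $L$ layers. Thus $\Delta=BA$, and all optimization is over block-diagonal matrices.

**Losses.** A record is a pair $(H,h)$. The block $H_\ell$ has $m$ rows, holds the inputs to layer $\ell$, and satisfies $\|H_\ell\|_F\le1$. The function $h$ is convex and $C^5$, and its derivatives of orders one to five have norm at most 1. Any other uniform bound reduces to this one by rescaling the loss and the weight decay together. A dataset $\mathcal D$ of $N$ records has loss
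$$\mathcal L_{\mathcal D}(\Delta)=\frac1N\sum_{i=1}^N h_i(\Delta H_i).$$
This covers logistic and softmax heads. It also covers such losses on a network linearized at its pretrained weights, when activations and Jacobians are bounded.

**Differential Privacy.** Two datasets are neighbors if one is obtained from the other by replacing a record.

**Definition 4.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all measurable $\mathcal O$.

The Rényi divergence is $D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\int(d\mu/d\mu')^\alpha\,d\mu'$.

**Proposition 4.2** (Bun and Steinke, 2016). *If $D_\alpha(\mu\|\mu')\le\rho\alpha$ for all $\alpha>1$, then $\mu(\mathcal O)\le e^\epsilon\mu'(\mathcal O)+\delta$ for all $\mathcal O$, where $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.*

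## 5 Low-rank adaptation with weight decay

With $A$ frozen and weight decay $\lambda>0$, the trained adapter is $\Delta=BA$, where
$$B=\arg\min_B\ \mathcal L_{\mathcal D}(BA)+\tfrac\lambda2\|B\|_F^2. \tag{1}$$
For a linear loss $\langle G,\Delta\rangle$, this gives $\Delta=-GA^\top A/\lambda$. So (1) also describes the first gradient step, with learning rate $1/\lambda$, on any network with bounded activations and backpropagated gradients. We first split the randomness of $A$ in two.

**Lemma 5.1.** *Let $S=\frac rmAA^\top$, $\Theta=S^{-1}$ and $\Pi=S^{-1/2}A$. Then $\Pi\Pi^\top=\frac mrI$, and $\Theta$ is independent of $\Pi$ with density*
$$p(\Theta)\propto\det(\Theta)^{-(m+r+1)/2}\exp\big(-\tfrac m2\operatorname{tr}\Theta^{-1}\big).$$
*Moreover, $\Delta=X\Pi$, where*
$$X=\arg\min_X\ \mathcal L_{\mathcal D}(X\Pi)+\tfrac\lambda2\langle\Theta,X^\top X\rangle. \tag{2}$$

*Proof.* Multiplying $A_\ell$ on the right by an orthogonal matrix preserves its law, fixes $S_\ell$ and rotates $\Pi_\ell$. Hence $\Pi$ is uniform given $S$. Each $S_\ell$ is Wishart with $m$ degrees of freedom and mean $I$, and $p$ is the product of the inverse Wishart densities. Substituting $X=BS^{1/2}$ in (1) gives (2). ∎

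The matrix $\Pi$ specifies the random subspace, which a rank-$r$ update reveals anyway. All of our privacy will come from $\Theta$.

**Definition 5.2.** Fix a public threshold $s>0$. The *truncated adapter* $Y$ is obtained from $\Delta$ by setting to zero all singular values that are at most $s\sqrt{m/r}$. Equivalently, one deletes the singular values of $X$ that are at most $s$. Its *rotation class* is
$$[Y]=\{(O_1Y_1,\dots,O_LY_L):O_\ell\in SO(n)\}.$$

The class determines every $Y_\ell^\top Y_\ell$. It therefore gives the retained singular values, their right singular subspaces, and the size $\|Y_\ell x\|$ of the response to every input $x$. For $n=1$ it is the whole truncated adapter.

## 6 LoRA injects no randomness into the orientation of an adapter

Given its Gram matrix, the adapter can be computed from the data without knowing $A$.

**Lemma 6.1.** *For every dataset and every $A$, the adapter $\Delta$ is the unique minimizer of $\mathcal L_{\mathcal D}$ among updates $\Delta'$ with $\Delta'^\top\Delta'=\Delta^\top\Delta$.*

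*Proof.* Such an update equals $OBA$ for a blockwise orthogonal $O$, and $\|OB\|_F=\|B\|_F$. If its loss is no larger, then $OB$ also solves (1). Strong convexity gives $OB=B$. ∎

An attacker can therefore compare a released statistic with the value that a candidate dataset predicts. A single weight can be enough.

**Theorem 6.2.** *Let $L=1$ and let $\psi:\mathbb R^{n\times m}\to\mathbb R$ be real analytic. Suppose $\psi(OZ)\ne\psi(Z)$ for some $O\in SO(n)$ and some $Z$ of rank at most $r$. For every $\delta<1$ there is an $s_0>0$ with the following property. For every $s\le s_0$, every $N$ and every finite $\epsilon$, releasing $(Y^\top Y,\psi(Y))$ is not $(\epsilon,\delta)$-DP.*

The proof is in Appendix B.1. We show next that the rotation class itself is private, with a threshold that falls below $s_0$ as $N$ grows.

## 7 LoRA provides DP for the rotation class

For $\delta\in(0,1)$, define
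$$\nu^2=2+\frac4r\log\frac{4LN}\delta,\qquad \kappa=1+\frac{\nu^2}\lambda,\qquad \gamma=\frac{2\nu}{\lambda N}.$$
Here $\nu$ bounds the sketched inputs. Up to constants, $\kappa$ bounds the condition number of (2), and $\gamma$ bounds the effect of one record on $X$.

**Theorem 7.1.** *There is an absolute constant $c$ such that the following holds. Let $\epsilon\in(0,1]$ and $m\ge c\,(r+\log(4L/\delta))$. If*
$$c\,\gamma\Big(\frac{\sqrt\kappa}{s}+\nu\kappa\Big)\sqrt{(m+Lr^2)\log(4/\delta)}\ \le\ \epsilon, \tag{3}$$
*then releasing $[Y]$ is $(\epsilon,\delta)$-DP. This remains true if $\Pi$ is also released.*

The condition involves only public parameters, and it does not involve $n$. The adapter may be rank deficient, and its singular values may cluster at the threshold.

Once $N$ is large enough that the term with $\nu\kappa$ contributes at most $\epsilon/2$, one can take
$$s\asymp\frac{\nu\sqrt{\kappa\,(m+Lr^2)\log(4/\delta)}}{\lambda N\epsilon}. \tag{4}$$
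The deleted part of $X$ has squared norm at most $Lrs^2$. With probability at least $1-\delta$, the Hessian of (2) is at most $2\lambda\kappa$ (Appendix B.2). Truncation then raises that objective by at most $\lambda\kappa Lrs^2$, which is $\tilde O(N^{-2})$ when the other parameters are fixed.

**Sketch of the proof.** We move continuously from one dataset to its neighbor, and move $\Theta$ at the same time so that the large eigenvalues of $X^\top X$ and their eigenspaces stay fixed. The velocity of $\Theta$ solves a linear system, which we regularize only on the small eigenspaces. This makes the system invertible without a spectral gap. We then show that the log-likelihood ratio along the motion has a small second derivative. Running the motion backward, far past the original dataset, turns this into a tail bound for its first derivative. Appendix B.2 gives the full proof.

The argument is stable under small smooth changes of the training map, so exact minimization is unnecessary.

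**Corollary 7.2.** *Run full-batch gradient descent on (1) from $B=0$, with learning rate $0<\eta\le1/(3\kappa\lambda)$. There is a $T_0$, depending only on $(n,m,r,L,N,\lambda,\eta,s,\delta)$, such that for each $T\ge T_0$, Theorem 7.1 holds for the $T$-th iterate in place of the minimizer.*

### 7.1 The threshold is nearly optimal

**Theorem 7.3.** *There is an absolute constant $c_0>0$ such that the following holds. Let $n\ge2$, $m\ge1600$, $\epsilon\in(0,1]$, $\delta\le\epsilon/20$ and $N\ge2(1+1/\lambda)^{3/2}\sqrt m/\epsilon$. If releasing $Y^\top Y$ is $(\epsilon,\delta)$-DP, then*
$$s\ \ge\ c_0\,\frac{\sqrt{m(1+1/\lambda)}}{\lambda N\epsilon}.$$

For $Lr^2\le m$, this matches (4) within a factor $O(\nu^2\sqrt{\log(4/\delta)})$. In this range, lowering the rank improves the private threshold by at most logarithmic factors. Weight decay has a polynomial effect: the threshold scales as $\lambda^{-3/2}$ for $\lambda\le1$.

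## 8 A random rotation makes the whole adapter private

It remains to hide the orientation. Independently for each layer, draw an orthogonal $n\times n$ matrix $O_\ell$ whose density with respect to Haar measure is proportional to
$$\exp\Big(-\frac{\|O_\ell Y_\ell-Y_\ell\|_F^2}{2\sigma^2}\Big),\qquad \sigma=\frac{6\gamma}\epsilon\sqrt{\frac mr\log\frac4\delta}.$$

**Theorem 8.1.** *Under the conditions of Theorem 7.1 or Corollary 7.2, releasing $(O_\ell Y_\ell)_{\ell=1}^L$ is $(2\epsilon,2\delta)$-DP. Moreover,*
$$\mathbb E\big[\|O_\ell Y_\ell-Y_\ell\|_F^2\,\big|\,Y\big]\lesssim\sigma^2\,n\operatorname{rank}(Y_\ell).$$

For comparison, Gaussian noise on $B_\ell$ with the same calibration changes the update by order $\sigma^2nr$ in squared norm. The rotation pays only for the retained rank, which is at most $\min(n,r)$. The cost of truncation is additional.

## 9 Conclusion

For smooth convex training with weight decay, the frozen sketch protects the rotation class of the truncated adapter. Given that class, it does not protect the orientation. This explains why adapters with one row can be private while taller ones are not: the group $SO(1)$ is trivial.

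Our results are theoretical and assume exact arithmetic. The factors $A$ and $B$ must stay secret. We have not optimized the constants or made $T_0$ explicit. Minibatch training, nonconvex training beyond the first step, and the optimal threshold for $Lr^2>m$ remain open.

# Appendix

## A Useful results

Put $d=Lr^2$, $\bar m=m+d$ and $\Lambda=\log(4/\delta)>1$. Let $\mathbb S$ be the space of symmetric block-diagonal matrices with $L$ blocks of size $r$, so that $\dim\mathbb S\le d$. Define
$$\mathcal U=\{\Theta\in\mathbb S:\|\Theta-I\|<\tfrac14\},\qquad \mathcal U_0=\{\Theta\in\mathbb S:\|\Theta-I\|<\tfrac18,\ m\|\Theta-I\|_F<18\bar m\}.$$
In this section, $m\ge c(r+\log(4L/\delta))$ for a sufficiently large absolute constant $c$.

**Lemma A.1.** *(a) $\Pr[\Theta\in\mathcal U_0]\ge1-\delta/4$.*

*(b) For any $N+1$ fixed records, with probability at least $1-\delta/2$, all their blocks satisfy $\|\Pi_\ell H_{i,\ell}\|_F\le\nu$.*

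*Proof.* (a) The singular values of an $r\times m$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). A union bound over layers gives $\|S-I\|\le1/10$ with probability at least $1-\delta/8$.

Let $\Gamma\in\mathbb S$ have eigenvalues $a_j$ with $\sum a_j^2=1$. Then $m\langle\Gamma,S-I\rangle$ is distributed as $\sum_ja_j(\chi^2_{m,j}-m)$, with independent terms. Since $\mathbb Ee^{u(\chi_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$, we have $\mathbb Ee^{m\langle\Gamma,S-I\rangle/4}\le e^{m/8}$. A $1/2$-net of the unit sphere of $\mathbb S$ gives
$$\Pr[m\|S-I\|_F>16\bar m]\le5^de^{m/8-2\bar m}\le e^{-m}\le\delta/8.$$
The claim follows from $\Theta-I=S^{-1}(I-S)$ and $\|S^{-1}\|\le10/9$.

(b) Consider one block. By Lemma 5.1, $\|\Pi H\|_F^2=\mathbb E[\|AH\|_F^2\mid\Pi]$. Also, $r\|AH\|_F^2$ is a sum of independent $\chi_r^2$ variables with nonnegative weights of total at most 1. Two applications of Jensen's inequality give
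$$\mathbb Ee^{r\|\Pi H\|_F^2/4}\le\mathbb Ee^{\chi_r^2/4}=2^{r/2}.$$
So the block fails with probability at most $2^{r/2}e^{-r\nu^2/4}\le\delta/(4LN)$. There are at most $2LN$ blocks. ∎

**Lemma A.2** (Matrix functions). *(a) If $\phi:\mathbb R\to\mathbb R$ is $C^1$, then $U\mapsto\phi(U)$ is differentiable on symmetric matrices. In an eigenbasis of $U$, its derivative multiplies entry $(i,j)$ by the divided difference of $\phi$ at the eigenvalues $u_i,u_j$.*

*(b) If $\phi$ is smooth with compact support, then $\|D^k\phi(U)\|$ is bounded by a constant depending only on $\phi$ and $k$.*

*Proof.* Part (a) is the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3). For (b), write $\phi(U)=\int\hat\phi(v)e^{ivU}dv$. By Duhamel's formula, the $k$-th derivative of $U\mapsto e^{ivU}$ has norm at most $|v|^k$. ∎

The next lemma turns a vector field into a comparison of probabilities. Given a field $\Xi(t,\Theta)\in\mathbb S$, a dot denotes differentiation along its integral curves: $\dot F=\partial_tF+D_\Theta F[\Xi]$. Divergence is taken in $\Theta$.

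**Lemma A.3.** *Let $w>0$ satisfy $w\sqrt{\bar m\Lambda}\le1$. Let $\Xi$ be a $C^2$ field on $\{|t|<1/(4w)\}\times\mathcal U$ with*
$$\|\Xi\|_F\le w,\qquad\|\dot\Xi\|_F\le w^2,\qquad\big|(\operatorname{div}\Xi)^{\boldsymbol\cdot}\big|\le dw^2.$$
*Let $\Phi_t$ be its flow from time 0. There is a set $\mathcal G$ with $\Pr[\Theta\in\mathcal G]\ge1-\delta/2$ on which $\Phi_1$ is defined, and for all measurable $F\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\Theta)F(\Phi_1(\Theta))\big]\le e^{c'w\sqrt{\bar m\Lambda}}\ \mathbb EF(\Theta).$$
*Here $c'$ is an absolute constant.*

*Proof.* Set $t_*=w^{-1}\sqrt{\Lambda/\bar m}$. Our assumptions give $t_*\ge1$ and $wt_*\le1/16$. Curves starting in $\mathcal U_0$ therefore exist for $|t|\le t_*$, move at most $1/16$ in Frobenius norm, and stay in $\mathcal U$. Each $\Phi_t$ is injective on $\mathcal U_0$ with positive Jacobian. Define
$$g(t)=\log\frac{p(\Phi_t(\Theta))\det D\Phi_t(\Theta)}{p(\Theta)}.$$
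By Liouville's formula, $g'=\langle\nabla\log p,\Xi\rangle+\operatorname{div}\Xi$. We have
$$\nabla\log p=\tfrac m2\Theta^{-2}(I-\Theta)-\tfrac{r+1}2\Theta^{-1}.$$
Along these curves, $\|\nabla\log p\|_F\lesssim\bar m$ and $\|\nabla^2\log p\|\lesssim m$. Hence, for an absolute constant $K$,
$$|g''|=\big|\nabla^2\log p[\Xi,\Xi]+\langle\nabla\log p,\dot\Xi\rangle+(\operatorname{div}\Xi)^{\boldsymbol\cdot}\big|\le2K\bar mw^2.$$

A change of variables gives $\mathbb E[\mathbf 1_{\mathcal U_0}e^{g(-t_*)}]\le1$. Taylor's theorem gives $g(-t_*)\ge-t_*g'(0)-K\Lambda$. Thus $\mathbb E[\mathbf 1_{\mathcal U_0}e^{-t_*g'(0)}]\le e^{K\Lambda}$.

Let $\mathcal G$ be the subset of $\mathcal U_0$ on which $-t_*g'(0)\le(K+1)\Lambda$. By Markov's inequality and Lemma A.1(a), it has probability at least $1-\delta/2$. On $\mathcal G$,
$$-g(1)\le(K+1)\Lambda/t_*+K\bar mw^2\le(2K+1)\,w\sqrt{\bar m\Lambda}.$$
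Changing variables by $\Phi_1$ finishes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 6.2

Every linear loss $\langle G,\Delta\rangle$ with $\|G\|_*\le1$ is the loss of a record. Indeed, for a singular value decomposition $G=U\Sigma V^\top$, take $H=V\Sigma^{1/2}$ and $h(Z)=\langle U\Sigma^{1/2},Z\rangle$. A dataset of such records with mean $G$ produces $\Delta(G,A)=-GA^\top A/\lambda$.

The rotations that preserve $\psi$ on all matrices of rank at most $r$ form a proper subgroup of $SO(n)$. Since $SO(n)$ is connected, this subgroup contains no neighborhood of the identity. For each $N$, choose $O_N$ outside it with $\|O_N-I\|\le1/N$.

Every matrix of rank at most $r$ has the form $\Delta(G,A)$. So the analytic function
$$(G,A)\mapsto\psi(O_N\Delta(G,A))-\psi(\Delta(G,A))$$
is not identically zero, and its zero set is null. By Fubini's theorem, we can fix one full-rank $G$ with $\|G\|_*\le1/2$ such that, for all $N$, this function is nonzero for almost every $A$. Almost surely, $\Delta(G,A)$ has rank $k=\min(n,r)$. Choose $s_0$ so that its $k$-th singular value exceeds $s_0\sqrt{m/r}$ with probability greater than $\delta$.

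Let $\mathcal D$ contain $N$ copies of $G$. Obtain $\mathcal D'$ by replacing one copy with $G+N(O_N-I)G$, whose nuclear norm is at most 1. The new mean is $O_NG$, so the new adapter is $O_N\Delta(G,A)$.

Let $\mathcal O$ be the set of pairs $(M,v)$ such that $M$ has rank $k$ and no $A$ gives $(\Delta^\top\Delta,\psi(\Delta))=(M,v)$ on $\mathcal D$. It is measurable because the attainable pairs form a $\sigma$-compact set. An output of rank $k$ has not been truncated, so $\mathcal O$ has probability zero under $\mathcal D$.

Under $\mathcal D'$, with probability greater than $\delta$, the output is $(\Delta^\top\Delta,\psi(O_N\Delta))$ with $\Delta=\Delta(G,A)$ of rank $k$. By Lemma 6.1, the only value that $\mathcal D$ can pair with this Gram matrix is $\psi(\Delta)$, which almost surely differs. So $\mathcal O$ has probability greater than $\delta$ under $\mathcal D'$. ∎

### B.2 Proof of Theorem 7.1

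Fix neighbors $\mathcal D,\mathcal D'$. Condition on a $\Pi$ satisfying Lemma A.1(b) for their records. This does not change the law of $\Theta$. Put
$$\omega=\gamma\big(\sqrt\kappa/s+\nu\kappa\big).$$

**Step 1: a path of objectives.** For $|t|<1/(4\omega)$, define
$$f_t(X)=\lambda^{-1}\big[(1-t)\mathcal L_{\mathcal D}(X\Pi)+t\mathcal L_{\mathcal D'}(X\Pi)\big],\qquad E=\nabla f_1-\nabla f_0.$$
Each map $X\mapsto X\Pi H_i$ has norm at most $\nu$, and $|t|\nu\gamma\le1/4$. Therefore
$$\|D^jE\|\le\nu^j\gamma\ \ (0\le j\le4),\qquad\|\nabla^{j+2}f_t\|\le\nu^j\kappa\ \ (0\le j\le3),\qquad\nabla^2f_t\succeq-\tfrac14I. \tag{5}$$
For $\Theta\in\mathcal U$, the objective $f_t(X)+\frac12\langle\Theta,X^\top X\rangle$ has Hessian $\mathcal K:Z\mapsto\nabla^2f_t(X)[Z]+Z\Theta$. Since $\nabla^2f_0\preceq(\kappa-1)I$, it satisfies
$$\tfrac12I\preceq\mathcal K\preceq2\kappa I. \tag{6}$$
The objective thus has a unique minimizer $X(t,\Theta)$, which is $C^4$ by the implicit function theorem. At $t=0$ and $t=1$, it solves (2) for the two datasets. From now on, $\mathcal K$ and $E$ are evaluated at this minimizer.

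Let $M=X^\top X$. Define $\mathcal X\Gamma=X\Gamma$ for $\Gamma\in\mathbb S$. Its adjoint is $\mathcal X^*Z=(X^\top Z+Z^\top X)/2$. Differentiating $\nabla f_t(X)+X\Theta=0$ gives $\partial_tX=-\mathcal K^{-1}E$ and $D_\Theta X=-\mathcal K^{-1}\mathcal X$. Hence
$$\partial_tM=-2\mathcal X^*\mathcal K^{-1}E,\qquad D_\Theta M=-2\mathcal J,\qquad\text{where }\mathcal J=\mathcal X^*\mathcal K^{-1}\mathcal X. \tag{7}$$

**Step 2: the vector field.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals 1 on $[0,1/2]$. Set
$$Q=\phi(M/s^2),\qquad\mathcal R\Gamma=\frac{s^2}\kappa Q\Gamma Q,\qquad\mathcal P=\mathcal J+\mathcal R.$$
Work in an eigenbasis of $M$, with eigenvalues $s^2u_i$. By (6),
$$\langle\Gamma,\mathcal P\Gamma\rangle\ge\frac{s^2}\kappa\sum_{i,j}\Big(\frac{u_i+u_j}4+\phi(u_i)\phi(u_j)\Big)\Gamma_{ij}^2.$$
If $\max(u_i,u_j)\ge1/2$, the first term in parentheses is at least $1/8$. Otherwise the second equals 1. Thus
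$$\mathcal P\succeq\frac{s^2}{8\kappa}I,\qquad0\preceq\mathcal R\preceq\frac{s^2}\kappa I. \tag{8}$$
Define the $C^3$ field
$$\Xi=(2\mathcal R-D_\Theta M)^{-1}\partial_tM=-\mathcal P^{-1}\mathcal X^*\mathcal K^{-1}E. \tag{9}$$
By construction,
$$\dot M=\partial_tM+D_\Theta M[\Xi]=2\mathcal R\Xi. \tag{10}$$

**Step 3: the flow preserves $[Y]$.** By (10), the entry $\dot M_{ij}$ in an eigenbasis vanishes unless $u_i,u_j<1$. At such pairs, the divided difference of $u\mapsto(u-1)_+^2$ is zero. By Lemma A.2(a), the matrix $(M/s^2-I)_+^2$ is constant along each integral curve.

This matrix determines the spectral projection $P$ onto the eigenvalues of $M$ above $s^2$, and it determines $MP$. Hence $Y=XP\Pi$ moves continuously and has a constant Gram matrix. The matrices with a given Gram matrix form a finite union of disjoint compact rotation classes. So $[Y]$ is constant along the curve.

**Step 4: speed and acceleration.** Fix a point $(t,\Theta)$. Let $\mathcal K_0,\mathcal P_0$ be the values of $\mathcal K,\mathcal P$ there, held constant under differentiation. Define
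$$\hat{\mathcal X}=\mathcal K_0^{-1/2}\mathcal X\mathcal P_0^{-1/2},\quad\hat{\mathcal K}=\mathcal K_0^{-1/2}\mathcal K\mathcal K_0^{-1/2},\quad\hat{\mathcal R}=\mathcal P_0^{-1/2}\mathcal R\mathcal P_0^{-1/2},\quad\hat E=\mathcal K_0^{-1/2}E/\gamma.$$
Also put $\hat{\mathcal J}=\hat{\mathcal X}^*\hat{\mathcal K}^{-1}\hat{\mathcal X}$, $\hat{\mathcal P}=\hat{\mathcal J}+\hat{\mathcal R}$ and $W=\hat{\mathcal P}^{-1}\hat{\mathcal X}^*\hat{\mathcal K}^{-1}\hat E$. Then, identically,
$$\Xi=-\gamma\mathcal P_0^{-1/2}W,\qquad\dot X=-\gamma\mathcal K_0^{-1/2}\hat{\mathcal K}^{-1}(\hat E-\hat{\mathcal X}W). \tag{11}$$

All of the following estimates are at the fixed point. There, $\hat{\mathcal K}$ and $\hat{\mathcal P}$ are identities, $\|\hat{\mathcal X}\|\le1$ and $\|\hat E\|_F\le\sqrt2$. By (6) and (8), $\|\mathcal K_0^{-1/2}\|\le\sqrt2$ and $\gamma\|\mathcal P_0^{-1/2}\|\le\sqrt8\,\omega$. Since $\|I-\hat{\mathcal X}\hat{\mathcal X}^*\|\le1$, we obtain
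$$\|\Xi\|_F\le4\omega,\qquad\|\dot X\|_F\le2\gamma. \tag{12}$$

Each of $\hat{\mathcal X},\hat{\mathcal K},\hat{\mathcal R},\hat E$ has derivative of norm $O(\omega)$ along the curve:

- For $\hat{\mathcal X}$, the norm is at most $\sqrt2\,\|\dot X\|_F\|\mathcal P_0^{-1/2}\|\lesssim\omega$.
- For $\hat{\mathcal K}$, apply (5) and (12) to $\dot{\mathcal K}=DE+\nabla^3f_t[\dot X]+(Z\mapsto Z\Xi)$.
- For $\hat{\mathcal R}$, (10) gives $\|\dot M\|_F/s^2\lesssim\omega$. Lemma A.2(b) then gives $\|\dot Q\|_F\lesssim\omega$, so $\|\dot{\mathcal R}\|\lesssim\omega s^2/\kappa$. Now use (8).
- For $\hat E$, we have $\|\dot E\|_F/\gamma\le\nu\|\dot X\|_F\lesssim\omega$.

By the product rule, $\hat{\mathcal J}$, $\hat{\mathcal P}$ and $W$ also have derivatives of norm $O(\omega)$. Differentiating (11) yields
$$\|\dot\Xi\|_F\lesssim\omega^2,\qquad\|\ddot X\|_F\lesssim\gamma\omega. \tag{13}$$
It follows that the second derivative of $\hat{\mathcal X}$ has norm $O(\omega^2)$. By (5), (12) and (13), the same is true of
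$$\ddot{\mathcal K}=2D^2E[\dot X]+\nabla^4f_t[\dot X,\dot X]+\nabla^3f_t[\ddot X]+(Z\mapsto Z\dot\Xi).$$
Hence the second derivative of $\hat{\mathcal J}$ has norm $O(\omega^2)$.

**Step 5: the divergence.** Let $\mathcal V$ be the derivative of $\mathcal R\Xi$ with respect to $M$, with $\Xi$ held fixed:
$$\mathcal V\Gamma=\kappa^{-1}\big(D\phi(M/s^2)[\Gamma]\,\Xi\,Q+Q\,\Xi\,D\phi(M/s^2)[\Gamma]\big).$$
Lemma A.2(b) and Step 4 give $\|\mathcal V\|\lesssim\omega$ and $\|\dot{\mathcal V}\|\lesssim\omega^2$.

Differentiate (10) in $\Theta$. Using (7) and the symmetry of second derivatives, we get
$$-2\dot{\mathcal J}-2\mathcal J\,D_\Theta\Xi=2\mathcal R\,D_\Theta\Xi-4\mathcal V\mathcal J.$$
Thus $\mathcal P\,D_\Theta\Xi=-\dot{\mathcal J}+2\mathcal V\mathcal J$. Taking traces on $\mathbb S$ gives
$$\operatorname{div}\Xi=-\operatorname{tr}\big(\hat{\mathcal P}^{-1}\dot{\hat{\mathcal J}}\big)+2\operatorname{tr}\big(\mathcal V(I-\mathcal R\mathcal P^{-1})\big).$$
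By (8), $\|\mathcal R\mathcal P^{-1}\|\le8$. Its derivative has norm at most
$$\big(\|\dot{\mathcal R}\|+\|\mathcal R\|\,\|\dot{\hat{\mathcal P}}\|\big)\|\mathcal P_0^{-1}\|\lesssim\omega.$$
So the operators inside both traces have derivatives of norm $O(\omega^2)$. As $\dim\mathbb S\le d$,
$$\big|(\operatorname{div}\Xi)^{\boldsymbol\cdot}\big|\lesssim d\omega^2. \tag{14}$$

**Step 6: privacy.** By (12)–(14), Lemma A.3 applies with $w$ equal to an absolute multiple of $\omega$. Take $c$ in (3) large enough. We obtain a set $\mathcal G$ of probability at least $1-\delta/2$ such that
$$\mathbb E[\mathbf 1_{\mathcal G}F(\Phi_1(\Theta))]\le e^\epsilon\,\mathbb EF(\Theta)\qquad\text{for all measurable }F\ge0. \tag{15}$$
Write $Y(\Theta)$ and $Y'(\Theta)$ for the truncated adapters on $\mathcal D$ and $\mathcal D'$. By Step 3 and (12), every $\Theta\in\mathcal G$ satisfies
$$[Y'(\Phi_1(\Theta))]=[Y(\Theta)],\qquad\|Y'(\Phi_1(\Theta))-Y(\Theta)\|_F\le3\gamma\sqrt{m/r}. \tag{16}$$
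(The constant 3 leaves room for Appendix B.3.) Taking $F(\Theta)=\mathbf 1\{[Y'(\Theta)]\in\mathcal O\}$ gives
$$\Pr\big[[Y]\in\mathcal O\mid\Pi\big]\le e^\epsilon\Pr\big[[Y']\in\mathcal O\mid\Pi\big]+\delta/2.$$
Here $\mathcal O$ may depend on $\Pi$. Integrate over $\Pi$ and add the failure probability $\delta/2$ from Lemma A.1(b). ∎

### B.3 Proof of Corollary 7.2

Keep the setting of Appendix B.2. In this proof, a bound is called *uniform* if it depends only on the parameters listed in the corollary.

Consider the map
$$\mathcal T(B;t,\Theta)=B-\eta\lambda\nabla_B\big[f_t(B\Theta^{-1/2})+\tfrac12\|B\|_F^2\big].$$
At $t=0$ and $t=1$, it is the gradient step for (1). By (5), the Hessian of the bracket lies between $\frac23I$ and $3\kappa I$. So $\mathcal T$ contracts in $B$ with factor $q=1-2\eta\lambda/3$, and its fixed point is $B_*=X\Theta^{1/2}$. Its iterates $B_T$ from 0 stay in a uniformly bounded ball. On this ball, all derivatives of $\mathcal T$ up to order four are uniformly bounded.

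Let $D^i$ denote differentiation in $(t,\Theta)$, for $1\le i\le3$. By the chain rule, $D^iB_{T+1}$ equals $\partial_B\mathcal T\cdot D^iB_T$ plus a polynomial in the lower derivatives of $B_T$. The coefficients are derivatives of $\mathcal T$ of order at most $i$. The same identity holds for $B_*$. Induction on $i$ shows that all these derivatives are uniformly bounded.

Put $a_T^{(i)}=\sup\|D^i(B_T-B_*)\|$ for $0\le i\le 3$. Subtracting the two identities gives
$$a_{T+1}^{(i)}\le q\,a_T^{(i)}+K\sum_{i'<i}a_T^{(i')}$$
with a uniform $K$. Hence $a_T^{(i)}=O(T^iq^T)$, and $X_T=B_T\Theta^{-1/2}$ converges to $X$ uniformly in $C^3$.

Define a field $\Xi_T$ from $X_T$ by the first formula in (9). Wherever $2\mathcal R-D_\Theta M$ is invertible, the quantities $\Xi$, $\dot\Xi$, $(\operatorname{div}\Xi)^{\boldsymbol\cdot}$ and $\dot X$ are continuous functions of $X$ and its first three derivatives at the point. By (8) and the uniform bounds, these arguments range, for exact minimizers, within a fixed compact subset of the domain of invertibility.

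Uniform continuity now gives a uniform $T_0$ such that, for $T\ge T_0$, the field $\Xi_T$ is defined, its bounds in (12)–(14) hold with doubled constants, and $\|\dot X_T\|_F\le3\gamma$. Identity (10) holds by the definition of $\Xi_T$. Steps 3 and 6 therefore apply unchanged and give (15), (16) and the corollary. ∎

### B.4 Proof of Theorem 7.3

We use records that ignore all layers but one, and all have $H=e_1$. Their losses depend only on $z=\Delta e_1$.

**The datasets.** Fix a smooth convex function $\zeta$ with $\zeta(v)=\beta v^2/2$ on $[-1,1]$ and with derivatives of orders one to five bounded by $1/2$. Such a function exists for a small absolute $\beta>0$. For an absolute constant $c_1\le1$ chosen below, set
$$j=\lceil1/\epsilon\rceil,\qquad g_0=\frac j{4\lambda N},\qquad g=c_1g_0\sqrt m,\qquad a=g\sqrt{1+1/\lambda}.$$
The assumption on $N$ gives $j\le N$, $\lambda g\le1/4$ and $a\le1/4$. Let $\mathcal D$ contain $N$ copies of
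$$h(z)=\zeta(z_1-a)-\lambda gz_2.$$
Obtain $\mathcal D'$ by replacing $j$ copies with $h(z)-z_2/4$. All these losses satisfy our assumptions.

**The adapter.** Let $q=\|Ae_1\|^2$ and $y=A^\top Ae_1$. The smallest value of $\|B\|_F^2$ subject to $BAe_1=z$ is $\|z\|^2/q$, attained at $B=z(Ae_1)^\top/q$. Solving (1) on $\mathcal D$ gives
$$\Delta=\frac{zy^\top}q,\qquad z=\Big(\frac{a\beta q}{\lambda+\beta q},\ gq,\ 0,\dots,0\Big).$$
On $\mathcal D'$, only the second coordinate changes, to $(g+g_0)q$. Write $\Psi(q)$ for the value of $\|z\|^2$ on $\mathcal D$. For $q\asymp1$ we have $\lambda+\beta q\asymp1+\lambda$, and so
$$\Psi(q)\asymp a^2,\qquad0\le\Psi'(q)=\frac{2a^2\beta^2\lambda q}{(\lambda+\beta q)^3}+2g^2q\lesssim g^2. \tag{17}$$

**Estimating $q$.** We have $y_1=q$ and $rq\sim\chi_r^2$. Given $Ae_1$, the other coordinates of $y$ are independent $\mathcal N(0,q/r)$. Thus $r\|y\|^2/q\sim\chi^2_{m+r-1}$.

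From $C=\Delta^\top\Delta$, the attacker computes $C_{11}=\|z\|^2$ and
$$\hat q=\frac{m+r-1}r\cdot\frac{C_{11}}{\operatorname{tr}C}.$$
The ratio $q/\hat q$ is distributed as $\chi^2_{m+r-1}/(m+r-1)$. By Chebyshev's inequality, it is within $20/\sqrt m\le1/2$ of 1 with probability at least $0.995$. There are also absolute constants $0<q_-<q_+$ such that $q\in[q_-,q_+]$ with probability at least $0.995$, for every $r$. Work on the intersection of these events. There, $\hat q\asymp1$ and $|q-\hat q|\lesssim m^{-1/2}$.

On both datasets, the only nonzero singular value of $\Delta$ has square $\operatorname{tr}C\gtrsim(m/r)a^2$. So there is an absolute $c_2>0$ such that $Y=\Delta$ whenever $s\le c_2a$. Assume this inequality.

**The test.** Let $R=C_{11}-\Psi(\hat q)$. By (17), on $\mathcal D$ we have $|R|\le Kg^2/\sqrt m=Kc_1gg_0$, where $K$ is absolute and independent of $c_1$. On $\mathcal D'$ we have $R\ge(2q_-^2-Kc_1)gg_0$. Choose $c_1<q_-^2/K$.

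The event that $Y\ne0$ and $R>q_-^2gg_0$ is determined by $Y^\top Y$. It has probability at most $0.01$ on $\mathcal D$ and at least $0.99$ on $\mathcal D'$. Applying DP across the $j$ replacements, with $j\epsilon\le2$ and $j\delta\le0.1$, would give
$$0.99\le e^{j\epsilon}(0.01+j\delta)\le0.11\,e^2<0.82.$$
This is a contradiction. Hence $s>c_2a$, which proves the theorem with $c_0=c_1c_2/4$. ∎

### B.5 Proof of Theorem 8.1

**Privacy.** Consider one layer, and let $\mu_Y$ be the law of $OY$. Suppose $Y'^\top Y'=Y^\top Y$. Then $\mu_Y$ and $\mu_{Y'}$ live on the same orbit of the orthogonal group. Define
$$\mathcal Z(V)=\mathbb E_{O\sim\mathrm{Haar}}\,e^{\langle OY,V\rangle/\sigma^2}.$$
With respect to the invariant probability measure on the orbit, $\mu_Y$ has density $e^{\langle Z,Y\rangle/\sigma^2}/\mathcal Z(Y)$ at $Z$, and likewise for $Y'$. Invariance gives $\mathcal Z(Y')=\mathcal Z(Y)$. Therefore
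$$e^{(\alpha-1)D_\alpha(\mu_Y\|\mu_{Y'})}=\frac{\mathcal Z(V)}{\mathcal Z(Y)},\qquad V=\alpha Y-(\alpha-1)Y'.$$
Equality of the Gram matrices gives
$$V^\top V=Y^\top Y+\alpha(\alpha-1)(Y-Y')^\top(Y-Y').$$

Let $v_i$ and $y_i$ be the ordered singular values of $VY^\top$ and $YY^\top$. Since $YV^\top VY^\top\succeq(YY^\top)^2$, we have $v_i\ge y_i$. By Haar invariance and $|O_{ii}|\le1$,
$$\mathcal Z(V)=\mathbb Ee^{\sum_iv_iO_{ii}/\sigma^2}\le e^{\sum_i(v_i-y_i)/\sigma^2}\mathcal Z(Y).$$
Now $\sum_iv_i\le(\|V\|_F^2+\|Y\|_F^2)/2$ and $\sum_iy_i=\|Y\|_F^2$. It follows that
$$D_\alpha(\mu_Y\|\mu_{Y'})\le\frac{\alpha\|Y-Y'\|_F^2}{2\sigma^2}.$$

These bounds add over layers. For the pair in (16), the total is at most $\alpha\epsilon^2/(8\Lambda)$. By Proposition 4.2, every $\Theta\in\mathcal G$ satisfies
$$\mu_{Y(\Theta)}(\mathcal O)\le e^\epsilon\mu_{Y'(\Phi_1(\Theta))}(\mathcal O)+\delta.$$
Apply (15) with $F(\Theta)=\mu_{Y'(\Theta)}(\mathcal O)$, and add the failure probabilities for $\mathcal G$ and $\Pi$. This gives $(2\epsilon,2\delta)$-DP.

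**Error.** Consider one layer with $k=\operatorname{rank}(Y)\ge1$, and set $b=\sigma\sqrt{nk}$. The orbit lies in a linear space of dimension $nk$. For an integer $j\ge1$, its part within distance $jb$ of $Y$ is therefore covered by at most $(2j+1)^{nk}$ balls of radius $b$ centered on the orbit. These balls all have the same invariant measure. Comparing with the ball centered at $Y$ gives
$$\Pr\big[(j-1)b<\|OY-Y\|_F\le jb\big]\le\Big((2j+1)\,e^{(1-(j-1)^2)/2}\Big)^{nk}.$$
For $j\ge4$ the base is less than 1, so the exponent $nk$ may be dropped. Multiplying by $j^2b^2$ and summing gives $\mathbb E\|OY-Y\|_F^2\lesssim b^2=\sigma^2nk$. ∎
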